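\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{latexsym,amssymb,amsmath}

\def\Z{\mathbb{Z}}
\def\E{\mathrm{E}\,}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\proof{\par\noindent{\em Proof. }}
\def\eproof{\hfill{$\Box$}\bigskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}

\title{Cyclic shifts in proofreading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two proofreaders catch $A$ and $B$ of the $m$ errors in a~text, with $C$
errors in common. P\'olya estimated $m$ by $AB/C$, and Klazar proved that
large deviations of this estimate are exponentially rare. We give a~short
proof of Klazar's theorem that quotes no bound on large deviations. It
rests on the fact that $AB/m$ is an average of $m$ random variables, each
distributed as $C$. The proof also improves the bound, and we close by
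showing that the new exponent has the right order.
\end{abstract}

\section{Introduction. Shifted proofreaders}

P\'olya \cite{poly} asked how to estimate the number $m$ of errors in
a~text from the work of two independent proofreaders. Let them catch each
error with probabilities $p$ and $q$. Their counts $A$ and $B$ should then
be near $pm$ and $qm$, and the count $C$ of errors caught twice should be
near $pqm$. This suggests $m\approx AB/C$, the Lincoln--Petersen estimate
of capture--recapture statistics (see \cite[Section~5.1]{cheng}).

Klazar \cite[Theorem~1.5]{klaz} made this precise in a~finite model. His
proof, the only one of his theorem that we know, applies the
Chernoff--Hoeffding inequality, quoted from \cite[Corollary~A.1.7]{PM},
separately to $A$, $B$ and $C$. It then carries the three errors through
the product and the quotient by a~series expansion. We instead express
$AB$ through copies of $C$. Only one binomial distribution remains, and
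the triangle inequality and one use of Markov's inequality finish the
proof. The result is Theorem~\ref{thm_main}, proved in
Section~\ref{sec_proof}. Section~\ref{sec_concl} is about its sharpness
and about more than two proofreaders.

The tools are classical. Writing a~dependent sum as an average of sums of
independent variables, and then using convexity, is Hoeffding's method for
$U$-statistics \cite[Section~5]{hoef}; see also Janson \cite{jans}. The
exponential moment calculation is the textbook one going back to Chernoff
\cite{cher}. Our contribution is to handle the whole ratio $AB/C$ by
a~single average of this kind. Everything that we use is proved below.

We write $[n]=\{1,\dots,n\}$, and $\Z_m$ for the residues modulo $m$. Let
$p=k/l$ and $q=k'/l'$ be fractions in $(0,1]$ in lowest terms, and let
$n\ge1$ be an integer. Here is the model of
\cite[Definitions~1.1 and~1.3]{klaz} in lighter notation.

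\begin{defi}[two $(p,q,n)$-proofreaders]\label{def_model}
A~run is a~pair of words $(u,v)\in[l]^n\times[l']^n$. In this run the
first proofreader inspects the positions $j$ with $u_j\le k$, and the
second one the positions $j$ with $v_j\le k'$. A~text is a~word in
$\{0,1\}^n$, and its $1$s are the errors. We denote by $A$, $B$ and $C$
the numbers of errors inspected by the first proofreader, by the second
one, and by both.
\end{defi}
These are the $MN=l^n(l')^n$ runs listed in \cite{klaz}, and $A$, $B$, $C$
are the three counts in the fraction of \cite[Theorem~1.5]{klaz}. We write
$\Pr$ for the proportion of runs with a~given property and $\mathrm{E}$
for the average over all runs.

Fix a~text with $m\ge1$ errors and label the errors by $\Z_m$. Let $x_i$
be $1$ if the first proofreader inspects error $i$, and $0$ if not. Define
$y_i$ likewise for the second proofreader. Thus $A=\sum_ix_i$,
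$B=\sum_iy_i$ and $C=\sum_ix_iy_i$. Now we shift the findings of the
second proofreader cyclically and count the common errors again.

\begin{defi}[shifted overlaps]\label{def_shift}
For $s\in\Z_m$ let $C_s=\sum_{i\in\Z_m}x_iy_{i+s}$. In particular,
$C_0=C$.
\end{defi}

\begin{prop}\label{prop_shift}
We have $AB=\sum_{s\in\Z_m}C_s$, and every $C_s$ has the binomial
distribution with parameters $m$ and $pq$.
\end{prop}
\proof
Each term $x_iy_j$ of $AB$ occurs in exactly one $C_s$, namely for
$s=j-i$. The runs form a~Cartesian product, so the $2n$ letters of
a~uniformly random run are independent and uniform. For fixed $s$, the $m$
products $x_iy_{i+s}$ depend on disjoint pairs of letters. Hence they are
independent, and each equals $1$ with probability
$\frac{k}{l}\cdot\frac{k'}{l'}=pq$.
\eproof

We can now state the main result. As in \cite{klaz}, we put
$AB/C=+\infty$ when $C=0$.

\begin{thm}\label{thm_main}
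Let $c(p,q)=\frac12\big(\frac1p+\frac1q+\frac2{pq}\big)^{-1}$. For two
$(p,q,n)$-proofreaders, any text with $m\ge1$ errors and any real
$a\in[0,m]$,
$$
\Pr\Big(\Big|\frac{AB}{C}-m\Big|\le a\Big)
\ \ge\ 1-2\exp\Big(-\frac{pq\,a^2}{27m}\Big)
\ \ge\ 1-6\exp\Big(-\frac{2c(p,q)^2a^2}{m}\Big)\,.
$$
\end{thm}
The inequality between the two outer terms is Klazar's theorem. The
choices $a=\omega(m)\sqrt m$ and $a=\ep m$ give his Corollaries~1.6
and~1.7.

\section{Proof of Theorem~\ref{thm_main}}\label{sec_proof}

Let $\mu=pqm$ be the common mean of the $C_s$. The theorem reduces to one
tail bound.

\begin{prop}\label{prop_tail}
Let $W=\sum_sw_s|C_s-\mu|$, where the constants $w_s\ge0$ have sum $1$.
Then $\Pr(W\ge\eta\mu)\le2\exp(-\eta^2\mu/3)$ for every $\eta\in[0,1]$.
\end{prop}

\noindent
Its proof follows the deduction of the theorem.

\medskip\noindent
{\bf Deduction of Theorem~\ref{thm_main} from
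Proposition~\ref{prop_tail}. }Put $\ep=a/m\in[0,1]$ and
$D=AB/m=\frac1m\sum_sC_s$. Take a~run with $|AB/C-m|>a$. Then
$|D-C|\ge\ep C$: this is trivial if $C=0$, and otherwise we multiply by
$C/m$. By the triangle inequality,
\begin{align*}
\ep\mu&\le\ep C+|C-\mu|\le|D-C|+|C-\mu|\le|D-\mu|+2|C-\mu|\\
&\le\frac1m\sum_s|C_s-\mu|+2|C_0-\mu|\,.
\end{align*}
The coefficients in the last line add up to $3$, so this line is $3W$ for
a~$W$ as in Proposition~\ref{prop_tail}. Taking $\eta=\ep/3$ we get
$$
\Pr\big(|AB/C-m|>a\big)\le\Pr(W\ge\ep\mu/3)\le2\exp(-\ep^2\mu/27)\,.
$$
As $\ep^2\mu=pq\,a^2/m$, this is the first inequality of the theorem. The
second one holds because $(p+q+2)^2\ge4(p+q)^2\ge16pq$, whence
$$
2c(p,q)^2=\frac{p^2q^2}{2(p+q+2)^2}\le\frac{pq}{32}\le\frac{pq}{27}\,.
$$
\eproof

\noindent
{\bf Proof of Proposition~\ref{prop_tail}. }For $|\la|\le1$ we have
$e^\la-1-\la\le\la^2\sum_{j\ge2}\frac1{j!}=(e-2)\la^2\le\frac34\la^2$.
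Since $C_s$ is binomial and $1+z\le e^z$, it follows that
$$
\E e^{\la(C_s-\mu)}=e^{-\la\mu}\big(1+pq(e^\la-1)\big)^m
\le e^{\mu(e^\la-1-\la)}\le e^{3\la^2\mu/4}\,.
$$
Let $\la=2\eta/3$. Markov's inequality, convexity of the exponential, and
$e^{|z|}\le e^z+e^{-z}$ give
$$
e^{\la\eta\mu}\Pr(W\ge\eta\mu)\le\E e^{\la W}
\le\sum_sw_s\,\E e^{\la|C_s-\mu|}\le2e^{3\la^2\mu/4}\,.
$$
It remains to note that $\frac34\la^2-\la\eta=-\eta^2/3$.
\eproof

\section{Concluding remarks}\label{sec_concl}

Klazar's coefficient $2c(p,q)^2$ is at most $(pq)^2/8$, while ours is
$pq/27$. For $pq\le\frac12$ the order $pq$ is best possible. Indeed,
suppose that the proportion of runs with $|AB/C-m|>a$ is at most
$K\exp(-\gamma a^2/m)$ for all $n$, all texts and all $a\in[0,m]$, where
$K$ and $\gamma$ depend only on $p$ and $q$. These runs include the ones
with $C=0$, whose proportion is $(1-pq)^m\ge e^{-2pqm}$. Setting $a=m$ and
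letting $m\to\infty$ we get $\gamma\le2pq$.

The proof uses the model only through the independence of the $x_i$ and
$y_i$. It therefore applies unchanged to independent random detections
with irrational $p$ and $q$.

It also applies to $r\ge2$ independent proofreaders with efficiencies
$p_1,\dots,p_r$. Let them catch $A_1,\dots,A_r$ errors, and let $C$ errors
be caught by all of them. Shifting each proofreader but the first in all
$m$ ways expresses $A_1\cdots A_r$ as a~sum of $m^{r-1}$ binomial
variables with parameters $m$ and $p_1\cdots p_r$, one of which is $C$.
Section~\ref{sec_proof}, with $D=A_1\cdots A_r/m^{r-1}$ and
$\mu=p_1\cdots p_rm$, then gives for every $\ep\in[0,1]$ that
$$
\Pr\Big(\Big|\frac{A_1\cdots A_r}{C}-m^{r-1}\Big|\le\ep m^{r-1}\Big)
\ge1-2\exp\Big(-\frac{\ep^2p_1\cdots p_r\,m}{27}\Big)\,.
$$
The constants $2$ and $27$ do not depend on $r$.

\end{document}
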